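# STATIONARY COUNTEREXAMPLES TO PARSIMONY AND A MEMORY THRESHOLD FOR NOISE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Findley (1991) showed that the larger of two regression models can predict an independent replicate of the data better, although their log-likelihood-ratio is bounded in probability. His nested example is nonstationary, and his stationary example is non-nested. We construct nested, stationary Gaussian examples in which the added regressors are noise, independent of all other variables. The predictive gain from each added regressor, and the mean reduction it produces in the residual sum of squares, can be prescribed separately to any accuracy. Thus the true model can be the worst of arbitrarily many correct models, by any fixed margin, while BIC and even AIC nearly always select it. The examples have memory parameter $d=5/12$. For nondegenerate Gaussian series with a bounded log-likelihood-ratio, we prove that noise regressors eventually harm prediction whenever $d<5/12$. For non-nested Gaussian autoregressions whose low-order autocorrelations vanish, we determine the worst possible ratio of estimation costs over ARMA processes.

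*Key words and phrases:* Model selection, parsimony, AIC, BIC, overfitting principle, long memory, noise regressors.

## 1. Introduction

The principle of parsimony recommends the smaller of two models that fit equally well. Its case seems strongest when the data are stationary, the smaller model has the correct regression function, and the larger one merely adds variables unrelated to everything else. This paper shows that the principle can fail even then. For Gaussian data, it also determines how much serial dependence such a failure requires.

We use the framework of Findley (1991). A scalar series $y_t$ is regressed by least squares on a vector $x_t$, $1\le t\le N$, giving coefficients $\hat A(N)$ and residual mean square $\hat\sigma(N)^2$. The regressor is selected by minimizing

$$N\log\hat\sigma(N)^2+W_N\dim x_t. \tag{1.1}$$

The weights $W_N=2$ and $W_N=\log N$ give AIC (Akaike (1973)) and BIC (Schwarz (1978)). The cost of a regressor is

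$$C^*(N)\equiv E\sum_{t=1}^N\big(y_t^*-\hat A(N)x_t^*\big)^2,$$

where the starred series is an independent replicate of the data. This is the only prediction cost we consider. For competing regressors $x_t^{(1)}$ and $x_t^{(2)}$, put

$$\Delta^*(N)\equiv C^{*(1)}(N)-C^{*(2)}(N),\qquad \delta(N)\equiv N\{\hat\sigma^{(1)}(N)^2-\hat\sigma^{(2)}(N)^2\}.$$

Whenever

$$\mathrm{LR}(N)\equiv N\log\{\hat\sigma^{(1)}(N)^2/\hat\sigma^{(2)}(N)^2\}=O_p(1), \tag{1.2}$$

a criterion with $W_N\to\infty$ selects the regressor of lower dimension with probability tending to one.

Findley gave two examples in which (1.2) holds, $x_t^{(1)}$ has the lower dimension, and $\lim\Delta^*(N)>0$. The first is nested and depends on a mean that decays like $t^{-1/2}$. When its gain is large, AIC usually detects it. The second is a numerically evaluated stationary autoregression, with one lag competing against two other lags.

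There is an obstacle to an example that is both nested and stationary. For weakly dependent series, Findley (1991, 1993) and Findley and Wei (2002) obtained the *overfitting principle*

$$\Delta^*(N)+E\delta(N)\to0. \tag{1.3}$$

Since $\delta(N)\ge0$ for nested models, (1.3) excludes a positive limit for $\Delta^*(N)$.

Later work has mostly concerned prediction of the same realization. Hsu *et al.* (2019) and Huang *et al.* (2023) give risk expansions and efficient criteria for misspecified models under short-memory conditions, and Chan *et al.* (2013) treat correctly specified long-memory models. Noise regressors are known to help when the dimension exceeds the sample size, see Liao *et al.* (2023). In that regime, Chen *et al.* (2021) produce arbitrary patterns of rising and falling risk. They also show that, with independent errors and dimension below $N$, added regressors cannot lower the risk of a correct model. We know of no earlier example in which noise regressors lower $C^*(N)$ for a fixed stationary process, in fixed dimension, at all large $N$.

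Section 2 constructs such examples, and shows that $\Delta^*(N)$ and $E\delta(N)$ need not be related at all. Section 3 finds the extremal form of Findley's non-nested example. Section 4 proves that, for Gaussian noise regressors satisfying (1.2), the memory used in Section 2 cannot be reduced.

We call a process *nondegenerate Gaussian* if it is Gaussian and stationary, with mean zero and a spectral density matrix $f$ that is positive definite almost everywhere. It has *memory at most $d$* if $\|f(\lambda)\|\le C\operatorname{dist}(\lambda,\Lambda)^{-2d}$ for some finite set $\Lambda$. Distances between frequencies are taken modulo $2\pi$. The letter $C$ denotes constants that do not depend on $N$.

## 2. A nested comparison with stationary regressors

**Theorem 1.** *Let $\gamma_1,\dots,\gamma_K$ be real, and let $\ell_1,\dots,\ell_K$ and $\varepsilon$ be positive. For some $p$ there is a nondegenerate Gaussian process $(e_t,x_t,z_t)$, with blocks of dimensions $1,p,K$ and identity covariance matrix, which has the following properties.*

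(i) *The series $z_{1t},\dots,z_{Kt}$ are independent of one another and of the series $(e_t,x_t)$.*

(ii) *The process has memory at most $5/12$, and $f$ is bounded below by a positive multiple of the identity.*

(iii) *Let $y_t=\beta x_t+e_t$, with any row vector $\beta$. For $J\subset\{1,\dots,K\}$, take $x_t^{(1)}=x_t$, and form $x_t^{(2)}$ by adjoining $z_{kt}$, $k\in J$. Then (1.2) holds, $\mathrm{LR}(N)-\delta(N)\to0$ in probability, and for all large $N$,*

$$\Big|\Delta^*(N)-\sum_{k\in J}\gamma_k\Big|<\varepsilon,\qquad \Big|E\delta(N)-\sum_{k\in J}\ell_k\Big|<\varepsilon. \tag{2.1}$$

All $2^K$ models have the correct regression function, since $E(y_t\mid x_t,z_t)=\beta x_t$. Given $M>0$, take $\gamma_k=M+1$, $\varepsilon<1/2$ and $\ell_k=\varepsilon/K$. For all large $N$, each further noise regressor then lowers the cost by more than $M$, so the true model $J=\emptyset$ is the worst of the $2^K$.

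Nevertheless, every criterion (1.1) with $W_N\to\infty$ selects that model with probability tending to one. Any criterion with $W_N\ge1$ selects it whenever the full model has $\mathrm{LR}(N)<1$. By Markov's inequality, AIC therefore makes the worst choice with asymptotic probability at least $1-2\varepsilon$.

### 2.1 Moment estimates

Write $\langle u\rangle\equiv N^{-1}\sum_{t=1}^Nu_t$. We write $X_N=O_m(r_N)$ if $\limsup\|X_N\|_q/r_N<\infty$ for every finite $q$, and define $o_m$ likewise. By Hölder's inequality, these orders multiply.

A polynomial $X$ in jointly Gaussian variables satisfies $\|X\|_q\le C\|X\|_2$, with $C$ depending only on $q$ and the degree (Janson (1997), Theorem 5.10). For polynomials of bounded degree it is therefore enough to estimate second moments. By the Paley–Zygmund inequality, a sequence of such polynomials that is $O_p(1)$ is also $O_m(1)$.

Let $H_N(\lambda)\equiv N^{-1}\sum_{t=1}^Ne^{it\lambda}$. Then

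$$|H_N(\lambda)|\le k_N(\lambda)\equiv\min\{1,\pi/(N|\lambda|)\},\qquad \int_{-\pi}^{\pi}|H_N|^2=2\pi/N.$$

Define $Q_N(\varphi,\psi)\equiv\iint|H_N(\lambda-\mu)|^2\varphi(\lambda)\psi(\mu)\,d\lambda\,d\mu$. For jointly stationary, mean zero Gaussian series $u_t,v_t$ with spectral densities, the fourth moment formula gives

$$\operatorname{Var}\langle uv\rangle=\iint|H_N(\lambda-\mu)|^2\{f_u(\lambda)f_v(\mu)+f_{uv}(\lambda)f_{uv}(\mu)\}\,d\lambda\,d\mu\le2Q_N(f_u,f_v). \tag{2.2}$$

The inequality follows from $|f_{uv}|^2\le f_uf_v$ and the arithmetic-geometric mean inequality. By Young's convolution inequality, for $1\le r,r'\le\infty$ with $1/r+1/r'\ge1$,

$$Q_N(f_u,f_v)\le(2\pi/N)^{2-1/r-1/r'}\|f_u\|_r\|f_v\|_{r'}. \tag{2.3}$$

In particular, $Q_N=O(N^{-1})$ if one density is bounded. Also, $Q_N=O(N^{-2})$ if the two supports are a positive distance apart. Splitting $f_u$ into a bounded part and a part of small $L^r$ norm yields

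$$\langle uv\rangle-Eu_tv_t=o_m(N^{-1+1/r})\qquad\text{if }f_u,f_v\in L^r,\quad1\le r<2. \tag{2.4}$$

Finally, $F(\lambda)=\sum_{\omega\in\Lambda}|\lambda-\omega|^{-2d}$ has Fourier coefficients $\hat F(j)=O((1+|j|)^{2d-1})$, and $Q_N(F,F)=N^{-2}\sum_{s,t}|\hat F(s-t)|^2$. Hence

$$\langle uv\rangle-Eu_tv_t=O_m(N^{2d-1})\qquad\text{under memory at most }d\in(1/4,1/2). \tag{2.5}$$

The next bound is of a familiar type, see Bhansali and Papangelou (1991) and Findley and Wei (2002). We include a proof that needs no condition on the memory.

**Lemma 1.** *If $x_t$ is nondegenerate Gaussian, or consists of distinct lags of a scalar nondegenerate Gaussian series, then $\langle xx'\rangle^{-1}=O_m(1)$.*

*Proof.* Let $p=\dim x_t$, fix $q\ge1$, and take $n>p+2q$. For a suitable integer $\nu$, the entries of the $n\times p$ matrix $X$ with rows $x_\nu',x_{2\nu}',\dots,x_{n\nu}'$ have a nonsingular joint covariance. So $X$ is distributed as $X_0+\tau X_1$, where $\tau>0$ and $X_1$ has independent standard normal entries, independent of $X_0$.

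The reciprocal of $\{(X'X)^{-1}\}_{jj}$ is the squared distance from column $j$ to the span of the other columns. Given $X_0$ and those columns, it is $\tau^2$ times a noncentral $\chi^2_{n-p+1}$ variable, which is stochastically at least as large as the central one. Thus $E\lambda_{\min}(X'X)^{-q}<\infty$.

The sample contains $\lfloor N/(n\nu)\rfloor$ disjoint translates of $X$. For $N\ge n\nu$, $\lambda_{\min}\langle xx'\rangle$ is at least $(2n\nu)^{-1}$ times the average of $\lambda_{\min}(X'X)$ over these translates. Convexity of $s\mapsto s^{-q}$ completes the proof. ∎

Now let $(e_t,x_t,z_t)$ be any nondegenerate Gaussian process with identity covariance matrix. Let $y_t=\beta x_t+e_t$, and compare the regressor $x_t$ with $(x_t',z_t')'$. Define

$$a\equiv\langle ze\rangle,\qquad b\equiv\langle xe\rangle,\qquad c\equiv\langle xz'\rangle,\qquad D\equiv\langle xx'\rangle-I,$$

$$g\equiv a-c'(I+D)^{-1}b,\qquad h\equiv c'(I+D)^{-2}b.$$

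**Lemma 2.** *Both $\mathrm{LR}(N)$ and $\delta(N)$ have the form $N|g|^2(1+o_p(1))$. If $g$ and $h$ are $O_m(N^{-1/2})$, then*

$$E\delta(N)=NE|g|^2+o(1),\qquad \Delta^*(N)=2NE\,h'g-NE|g|^2+o(1). \tag{2.6}$$

*Proof.* Put $\hat\Sigma\equiv\langle zz'\rangle-c'(I+D)^{-1}c$. Its inverse is a block of the inverse sample moment matrix of the larger regressor. So Lemma 1 and (2.4), with $r=1$, give $\hat\Sigma^{-1}=I+o_m(1)$ and $c=o_m(1)$.

The fitted coefficient of $z_t$ is $\hat\theta=\hat\Sigma^{-1}g$, and $\delta(N)=Ng'\hat\Sigma^{-1}g$. Both residual mean squares tend to one in probability, which proves the first assertion.

The errors in the estimates of $\beta'$ are $(I+D)^{-1}b$ in the smaller model and $(I+D)^{-1}(b-c\hat\theta)$ in the larger. Each cost equals $N$ plus $N$ times the mean squared norm of the model's whole coefficient error. Therefore

$$\Delta^*(N)=NE\{2h'\hat\theta-|\hat\theta|^2-|(I+D)^{-1}c\hat\theta|^2\},$$

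and (2.6) follows. ∎

If $b,c,D$ are $O_m(N^{-1/6})$, the identity $(I+D)^{-1}=I-D+D^2(I+D)^{-1}$ gives

$$g=a-c'b+c'Db+O_m(N^{-2/3}),\qquad h=c'b-2c'Db+O_m(N^{-2/3}). \tag{2.7}$$

The plan is to make $c'b$ negligible and to make the cubic term $c'Db$ imitate a chosen multiple of the linear term $a$.

### 2.2 A cubic statistic that imitates a linear one

A *band* is a set $\{\lambda:\omega-\eta\le|\lambda|\le\omega+\eta\}$ with $[\omega-\eta,\omega+\eta]\subset(0,\pi)$. We use two kinds of stationary Gaussian components, each confined to a band and having a one-sided spectral pole. On asymmetric poles and modulated long-memory series, see Arteche and Robinson (2000) and Kechagias *et al.* (2024).

Put $G(s)\equiv4s^{-2}\sin^2(s/2)$. The limits below follow by dominated convergence, because $|H_N(s/N)|^2\to G(s)$, and $|H_N(s/N)|^2\le\min(1,\pi^2/s^2)$ for $|s|\le\pi N$.

*Components of the first kind.* For real $\tau,\vartheta$, let

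$$\varphi(s)\equiv s^{-5/6}\{1+\cos(\tau\log s+\vartheta)\}.$$

Let $w_t=w_t^R+iw_t^I$ be a mean zero complex Gaussian series with

$$Ew_tw_{t'}=0,\qquad Ew_{t+j}\bar w_t=\int_0^\eta e^{ij(\omega+s)}\varphi(s)\,ds.$$

Its real and imaginary parts are jointly stationary. Put $\xi\equiv\frac12(\langle|w|^2\rangle-E|w_t|^2)$. We have

$$E|\langle w^2\rangle|^2=2\int_0^\eta\!\!\int_0^\eta|H_N(2\omega+s+s')|^2\varphi(s)\varphi(s')\,ds\,ds'=O(N^{-2}).$$

It follows that

$$\langle w^Rw^I\rangle=O_m(N^{-1}),\qquad \langle v^2\rangle-Ev_t^2=\xi+O_m(N^{-1})\quad\text{for }v=w^R,\,w^I. \tag{2.8}$$

Also $E\xi^2=\frac14\int_0^\eta\!\int_0^\eta|H_N(s-s')|^2\varphi(s)\varphi(s')\,ds\,ds'$. Rescaling $s$ and $s'$ by $N$ gives

$$N^{1/3}E\xi^2=m_{\tau,\vartheta}(\log N)+o(1), \tag{2.9}$$

where

$$m_{\tau,\vartheta}(x)\equiv\frac14\int_0^\infty\!\!\int_0^\infty G(s_1-s_2)\prod_{j=1}^2s_j^{-5/6}\{1+\cos(\tau\log s_j-\tau x+\vartheta)\}\,ds_1\,ds_2.$$

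The dominating integral is finite because $\int_0^\infty s^{-5/6}(s+\nu)^{-5/6}ds=C\nu^{-2/3}$ for $\nu>0$. By the same calculation,

$$\Phi(\tau)\equiv\int_0^\infty\!\!\int_0^\infty G(s_1-s_2)(s_1s_2)^{-5/6}s_1^{i\tau}\,ds_1\,ds_2$$

converges and is analytic for $|\operatorname{Im}\tau|<1/6$. Since $\Phi(0)>0$, its real zeros are isolated. For real $\tau$ we have $0\le m_{\tau,\vartheta}\le\Phi(0)$ and

$$m_{\tau,\vartheta}(x)-m_{\tau,\vartheta+\pi}(x)=\operatorname{Re}\{\Phi(\tau)e^{i(\vartheta-\tau x)}\}. \tag{2.10}$$

*Components of the second kind.* Let $\zeta_t$ and $u_t$ be independent real series on the two halves of a band, with

$$f_\zeta(\pm(\omega+s))=\frac{s^{-5/6}}{2\pi},\qquad f_u(\pm(\omega-r))=\frac{r^{-1/6}}{2\pi}\qquad(0<s,r<\eta),$$

and with densities zero elsewhere. For a real function $\psi$ on $(0,\eta)$ with $|\psi(r)|\le Cr^{-1/3}$, let $u^\psi$ be the result of filtering $u$ with the transfer function $\psi(\omega-|\lambda|)$. The statistic $Z(\psi)\equiv\langle\zeta u^\psi\rangle$ is linear in $\psi$. By (2.2),

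$$EZ(\psi)^2=\frac1{2\pi^2}\int_0^\eta\!\!\int_0^\eta\{|H_N(s+r)|^2+|H_N(2\omega+s-r)|^2\}s^{-5/6}r^{-1/6}\psi(r)^2\,ds\,dr.$$

The second kernel is uniformly $O(N^{-2})$. So if $|\Psi(r)|\le C(1+r^{-1/3})$ on $(0,\infty)$, rescaling gives

$$N\,EZ\big(\Psi(N\,\cdot)\big)^2\to\int\Psi^2\,d\Omega,\qquad \Omega(dr)\equiv\frac{r^{-1/6}}{2\pi^2}\Big\{\int_0^\infty G(s+r)s^{-5/6}ds\Big\}dr. \tag{2.11}$$

To check integrability, use $\nu=s+r$ as a variable. For $0\le\theta<5/6$,

$$\int r^{-\theta}\,d\Omega=\frac{\mathrm B(1/6,\,5/6-\theta)}{2\pi^2}\int_0^\infty G(\nu)\nu^{-\theta}d\nu<\infty,$$

and the integral remains finite with $\min(1,\pi^2/\nu^2)$ in place of $G$. Since $\mathrm B(1/6,5/6)=2\pi$ and $\int_0^\infty G=\pi$, the measure $\Omega$ has mass one. In particular, $NEZ(1)^2\to1$.

**Lemma 3.** *For each $\alpha>0$ there are pairs $(\tau_i,\vartheta_i)$ and bounded real functions $\chi_i$ on $(0,\infty)$, $1\le i\le n$, with the following property. Let $w_1,\dots,w_n$ be components of the first kind with these parameters, and let $(\zeta,u)$ be of the second kind. Suppose they are all independent, on arbitrary bands. Put $\psi_i(r)\equiv r^{-1/3}\chi_i(r)$. Then*

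$$Y\equiv\sum_{i=1}^n\xi_i^2Z(\psi_i)\qquad\text{satisfies}\qquad\limsup_{N\to\infty}NE\{Y-Z(1)\}^2\le\alpha.$$

*Proof.* Consider the functions $\cos\tau x$ and $\sin\tau x$ with $\Phi(\tau)\ne0$. They span a dense subspace of $L^2$ of any finite measure on the line. Indeed, a function orthogonal to all of them defines a finite signed measure whose Fourier transform vanishes on a dense set, and hence everywhere.

Apply this with $x=\log r$, the finite measure $r^{-2/3}\Omega(dr)$, and the square integrable function $r^{1/3}$. We obtain a finite linear combination $P$ of these sines and cosines such that $\Psi(r)\equiv r^{-1/3}P(\log r)$ satisfies

$$\int(\Psi-1)^2\,d\Omega<\alpha/2. \tag{2.12}$$

By (2.10), $\cos\tau x$ and $\sin\tau x$ are linear combinations of functions $m_{\tau,\vartheta}$ whenever $\Phi(\tau)\neq0$. The addition formulas therefore give

$$P(x+\log r)=\sum_{i=1}^nm_{\tau_i,\vartheta_i}(x)\chi_i(r) \tag{2.13}$$

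with bounded $\chi_i$. Replacing every term by $n'$ copies, each with $\chi_i/n'$, preserves (2.13). So we may make $\sum_i\sup\chi_i^2$ as small as we wish.

By (2.11), $\limsup N^{1/3}EZ(\psi_i)^2\le\sup\chi_i^2\int r^{-2/3}d\Omega$. Together with (2.9) and (2.13), this gives

$$\bar Y\equiv\sum_i(E\xi_i^2)Z(\psi_i)=Z\big(\Psi(N\,\cdot)\big)+o_m(N^{-1/2}).$$

Hence $\limsup NE\{\bar Y-Z(1)\}^2<\alpha/2$, by (2.11) and (2.12).

By independence, $Y-\bar Y$ is orthogonal to $\bar Y-Z(1)$, and

$$NE(Y-\bar Y)^2=\sum_iN^{2/3}\operatorname{Var}(\xi_i^2)\cdot N^{1/3}EZ(\psi_i)^2.$$

Since $E\xi_i^4\le C(E\xi_i^2)^2$ and $m_{\tau,\vartheta}\le\Phi(0)$, the upper limit is at most an absolute constant times $\sum_i\sup\chi_i^2$. We choose $n'$ to make this less than $\alpha/2$. ∎

### 2.3 Proof of Theorem 1

Set

$$B_k\equiv\frac{\gamma_k+\ell_k}{4\sqrt{\ell_k}},\qquad A_k\equiv\sqrt{\ell_k}+B_k.$$

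Fix $\alpha\in(0,1)$, apply Lemma 3, and put $p=2n$. Choose $n+K+2$ disjoint bands of half-width $\eta$. On $n$ of them place $w_1,\dots,w_n$. On $K$ others place pairs $(\zeta_k,u_k)$ of the second kind, with associated statistics $Z_k$ and $Y_k$. Take all these components independent. For $i\le n$ and $k\le K$, define

$$e^0\equiv\sum_kA_ku_k+\sum_iw_i^R,\qquad z_k^0\equiv\zeta_k,$$

$$x_i^0\equiv w_i^I-\sum_kB_ku_k^{\psi_i},\qquad x_{n+i}^0\equiv w_i^R+w_i^I.$$

Their variances tend to zero with $\eta$, whereas the choices made in Lemma 3 do not depend on $\eta$. Fix $\eta$ so small that the covariance matrix of $(e^0_t,x^0_t,z^0_t)$ is at most $(1-\alpha)I$.

We obtain $(e,x,z)$ by adding further independent Gaussian series:

- to $(e^0,x^0)$, a vector series with constant real spectral density matrix on the first unused band;
- to each $z_k^0$, a scalar series with constant spectral density on the second unused band;
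- to the whole vector, white noise with covariance $\alpha I$.

The two kinds of constant density are chosen to make the total covariance matrix equal to $I$.

Properties (i) and (ii) now hold, since the density of $u_k^{\psi_i}$ is at most $Cr^{-1/6-2/3}=Cr^{-5/6}$. By (2.5), $b,c,D$ are $O_m(N^{-1/6})$, so (2.7) applies.

Each entry of $b,c,D$ is a sum of centered averages of products of two components. Such an average is $O_m(N^{-1/2})$ if one factor has a bounded density or the two factors lie on different bands. The centered average of $u_ku_k^{\psi_i}$ is $O_m(N^{-3/8})$, by (2.3) with exponents $4$ and $1$. Using (2.8) as well, we find for $i,j\le n$ that

$$b_i=O_m(N^{-3/8}),\qquad b_{n+i}=\xi_i+O_m(N^{-1/2}),\qquad D_{i,n+j}=1_{\{i=j\}}\xi_i+O_m(N^{-1/2}),$$

$$c_{ik}=-B_kZ_k(\psi_i)+O_m(N^{-1/2}),\qquad c_{n+i,k}=O_m(N^{-1/2}).$$

Because $3/8+1/6>1/2$, every term of $c'b$ or $c'Db$ containing some $b_i$ or some $c_{n+i,k}$, $i\le n$, is $o_m(N^{-1/2})$. Consequently,

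$$c'b=o_m(N^{-1/2}),\qquad(c'Db)_k=-B_kY_k+o_m(N^{-1/2}). \tag{2.14}$$

Next consider $a_k-A_kZ_k(1)$. Its terms that involve white noise have total mean square at most $2\alpha/N$. Its other terms involve different bands and are $O_m(N^{-1})$.

Put $U_k\equiv N^{1/2}Z_k(1)$, so that $EU_k^2\to1$. By (2.7), (2.14) and Lemma 3, $g$ and $h$ are $O_m(N^{-1/2})$, and

$$\limsup\|N^{1/2}g_k-\sqrt{\ell_k}\,U_k\|_2\le(\sqrt2+|B_k|)\sqrt\alpha,$$

$$\limsup\|N^{1/2}h_k-2B_kU_k\|_2\le2|B_k|\sqrt\alpha.$$

The $B_k$ were fixed before $\alpha$. So if $\alpha$ is small enough, then for all large $N$,

$$|NEg_k^2-\ell_k|<\frac{\varepsilon}{2K},\qquad|NE(2h_kg_k-g_k^2)-\gamma_k|<\frac{\varepsilon}{2K},$$

where we used $4B_k\sqrt{\ell_k}-\ell_k=\gamma_k$. The coordinates $g_k$ and $h_k$ do not depend on which other noise regressors are included. Lemma 2, applied to each $J$, now gives (iii). ∎

## 3. Extremal non-nested autoregressions

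Let $\mathcal G_m$ be the class of scalar nondegenerate Gaussian series with variance one and autocorrelations $\rho_1=\dots=\rho_m=0$. For nonempty $S\subset\{1,\dots,m\}$, regress $y_t$ on $y_{t-j}$, $j\in S$. All these regressions have the same population error, $y_t$. Their estimation costs are $R_S(N)\equiv C^*(N)-N$. Put

$$q_S(\lambda)\equiv\sum_{j\in S}\cos^2j\lambda.$$

Findley's numerical example lies in $\mathcal G_3$ and has $\lim R_{\{2\}}/R_{\{1,3\}}\approx5$.

**Theorem 2.** *Let $S,T\subset\{1,\dots,m\}$ be nonempty.*

(a) *For every ARMA series in $\mathcal G_m$, (1.2) holds and $R_S(N)/R_T(N)$ converges. The supremum of these limits is*

$$\sup\{q_S(\lambda)/q_T(\lambda):q_T(\lambda)>0\}.$$

*It is infinite when $S=\{2\}$ and $T$ is any set of odd lags.*

(b) *Let $S=\{2\}$, let $T$ consist of odd lags, and let $0<\varepsilon_N\to0$. There is a series in $\mathcal G_m$ for which $R_T(N)=O(1)$ and $R_S(N)\ge N\varepsilon_N$ for all large $N$, yet every criterion (1.1) with $W_N\ge0$ prefers $S$ with probability tending to one. For this series (1.2) fails. The order is best possible, since $R_S(N)=o(N)$ throughout $\mathcal G_m$.*

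*Proof.* Let $b_S$ have entries $\langle y_ty_{t-j}\rangle$, $j\in S$. Lemma 1 and (2.4) give $\hat A(N)'=(I+o_m(1))b_S$. Also $b_S=O_m(\|b_S\|_2)$, since its entries are quadratic. Hence

$$R_S(N)=(1+o(1))\sum_{j\in S}V_j(N),\qquad\langle y^2\rangle-\hat\sigma_S(N)^2=|b_S|^2(1+o_p(1)), \tag{3.1}$$

where

$$V_j(N)\equiv NE\langle y_ty_{t-j}\rangle^2=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)(\rho_k^2+\rho_{k+j}\rho_{k-j}). \tag{3.2}$$

By (2.4), $R_S(N)=o(N)$. For an ARMA series, Parseval's identity gives $V_j(N)\to V_j\equiv4\pi\int\cos^2(j\lambda)f^2(\lambda)\,d\lambda$, the limit used by Findley. This proves (1.2), the convergence, and the upper bound in (a).

For the constructions, let $s_k$, $k\ge0$, be a convex sequence decreasing to zero with $s_0\le1$. Then $\sum_ks_{|k|}e^{ik\lambda}$ is the Fourier series of a nonnegative integrable function (Zygmund (1959), Chapter V, Theorem 1.5). For $0<\omega<\pi$ and $c_m\equiv1/(2m+2)$, put

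$$\rho_k\equiv c_ms_{|k|}\cos k\omega\qquad(|k|>m). \tag{3.3}$$

With $\rho_0=1$ and $\rho_1=\dots=\rho_m=0$, the corresponding density satisfies $2\pi f\ge1-(2m+1)c_m>0$. So (3.3) defines a member of $\mathcal G_m$.

Take first $s_k=r^k$ with $0<r<1$. The density is rational, so the series is ARMA. For $|k|>2m$,

$$\rho_k^2+\rho_{k+j}\rho_{k-j}=c_m^2r^{2|k|}(\cos2k\omega+\cos^2j\omega).$$

Thus $(1-r)V_j\to c_m^2\cos^2j\omega$ as $r\uparrow1$, which proves the formula in (a). At $\lambda=\pi/2$ we have $q_{\{2\}}=1$, while $q_T$ has an isolated zero if all lags in $T$ are odd. This gives the last assertion of (a).

For (b), take $\omega=\pi/2$. Every null sequence has a convex decreasing null majorant, so we can choose $s_k$ with $s_N^2/(\varepsilon_N+N^{-1})\to\infty$.

If $j$ is odd and $k>2m$, then $\rho_k^2+\rho_{k+j}\rho_{k-j}$ equals $c_m^2s_k^2$ for even $k$ and $-c_m^2s_{k+j}s_{k-j}$ for odd $k$. The series $\sum(-1)^ks_k^2$ converges, and

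$$|s_{k+j}s_{k-j}-s_k^2|\le s_{k-j}^2-s_{k+j}^2$$

is summable in $k$. So $V_j(N)$ is bounded.

If $j=2$ and $k>2m$, the same expression is at least $c_m^2s_k^2$ for even $k$ and vanishes for odd $k$. So $V_2(N)\ge C^{-1}Ns_N^2-C$. The bounds on the costs now follow from (3.1).

Finally, a nonzero quadratic polynomial $X$ in Gaussian variables satisfies $\operatorname{pr}\{|X|\le t\|X\|_2\}\le Ct^{1/2}$, with an absolute constant (Carbery and Wright (2001), Theorem 8). Since $V_2(N)\to\infty$, it follows that $N|b_S|^2\to\infty$ in probability, whereas $N|b_T|^2=O_p(1)$. By (3.1), (1.2) fails and $\operatorname{pr}\{\hat\sigma_S(N)^2<\hat\sigma_T(N)^2\}\to1$. As $S$ has no more parameters than $T$, the criterion prefers it. ∎

## 4. Situations in which nested parsimony holds

Let $(y_t,x_t,z_t)$ be nondegenerate Gaussian, and compare $x_t^{(1)}=x_t$ with $x_t^{(2)}=(x_t',z_t')'$. Let $e_t$ and $\tilde z_t$ be the residuals from the population regressions of $y_t$ and $z_t$ on $x_t$. Assume that the two models fit equally well, that is, $E\tilde z_te_t=0$.

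Part (b) below uses a coherence condition: for some $\kappa<1$, every linear combination $u_t$ of the coordinates of $\tilde z_t$ satisfies

$$|f_{ue}|^2\le\kappa f_uf_e\quad\text{almost everywhere}. \tag{4.1}$$

This holds with $\kappa=0$ when the series $z$ is independent of $(y,x)$. It also holds when the regressor series $(x,z)$ is independent of the error series.

**Theorem 3.** *In this setting, suppose that (1.2) holds.*

(a) *If $f\in L^{4/3}$, then the overfitting principle (1.3) holds.*

(b) *If $f\in L^{6/5}$ and (4.1) holds, then*

$$\limsup\{\Delta^*(N)+E\delta(N)\}\le0,\qquad\liminf E\delta(N)>0.$$

*In particular, the smaller model predicts strictly better for all large $N$.*

*Neither exponent, $4/3$ or $6/5$, can be lowered.*

Memory at most $d$ implies $f\in L^r$ whenever $2dr<1$. So (a) covers $d<3/8$, and (b) covers $d<5/12$. The main step is to show that, under (4.1), the quadratic term $c'b$ cannot imitate $a$ as the cubic term did in Section 2.

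**Lemma 4.** *Let $z_t,x_t,e_t$ be scalar, mean zero, jointly stationary Gaussian series with spectral densities, pairwise uncorrelated at lag zero. There is a sequence $\eta_N\to0$ such that*

$$\big|E\{\langle ze\rangle\langle zx\rangle\langle xe\rangle\}\big|\le\eta_NN^{-3}\sum_{n=1}^Nn^2Q_n(f_z,f_e).$$

*Proof.* Expand $E\{(z_te_t)(z_sx_s)(x_re_r)\}$ over pairings. Any pairing that joins the two factors in one bracket vanishes, and eight pairings remain. Averaged over $t,s,r$, each has modulus at most

$$\iiint k_N(\lambda_1-\lambda_2)k_N(\lambda_2-\lambda_3)k_N(\lambda_3-\lambda_1)\,|f_1(\lambda_1)f_2(\lambda_2)f_3(\lambda_3)|\,d\lambda_1d\lambda_2d\lambda_3.$$

Here the $f_i$ are cross-spectral densities, and each of $z,x,e$ occurs twice among their six subscripts.

Join each frequency to its two subscripts. The resulting bipartite multigraph is 2-regular, so it is the union of two perfect matchings. Since $|f_{uv}|\le(f_uf_v)^{1/2}$, the product $|f_1f_2f_3|$ is at most the geometric mean, and hence the arithmetic mean, of two products $f_z(\lambda_i)f_e(\lambda_j)f_x(\lambda_l)$ with distinct $i,j,l$. The kernel is symmetric, so the required moment is at most

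$$8\iiint k_N(\lambda-\mu)k_N(\mu-\nu)k_N(\nu-\lambda)f_z(\lambda)f_e(\mu)f_x(\nu)\,d\lambda\,d\mu\,d\nu. \tag{4.2}$$

One of $|\mu-\nu|$ and $|\nu-\lambda|$ is at least $|\lambda-\mu|/2$. Therefore

$$k_N(\mu-\nu)k_N(\nu-\lambda)\le2k_N(\lambda-\mu)\{k_N(\mu-\nu)+k_N(\nu-\lambda)\}.$$

As $f_x$ is integrable, $\eta_N'\equiv\sup_\lambda\int k_N(\lambda-\nu)f_x(\nu)\,d\nu\to0$. Thus (4.2) is at most

$$32\eta_N'\iint k_N(\lambda-\mu)^2f_z(\lambda)f_e(\mu)\,d\lambda\,d\mu.$$

It remains to check that, for $N\ge2$ and $|\lambda|\le\pi$,

$$k_N(\lambda)^2\le CN^{-3}\sum_{n\le N}n^2|H_n(\lambda)|^2.$$

If $N|\lambda|<2\pi$, this follows from $|H_n(\lambda)|\ge2/\pi$ for $n\le N/2$. Otherwise it follows from $n^2|H_n(\lambda)|^2\ge4\lambda^{-2}\sin^2(n\lambda/2)$ and

$$\sum_{n\le N}\sin^2(n\lambda/2)\ge\frac N2-\frac{\pi}{2|\lambda|}\ge\frac N4.\qquad∎$$

*Proof of Theorem 3.* Replace $z_t$ by $\tilde z_t$, standardize both regressor blocks, and rescale $y_t$ so that $Ee_t^2=1$. This preserves the hypotheses and multiplies $\delta(N)$ and $\Delta^*(N)$ by the same positive constant. Lemma 2 now applies, and (1.2) gives $N^{1/2}g=O_p(1)$.

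(a) By (2.4), $b$ and $c$ are $o_m(N^{-1/4})$. Hence $h$ and $g-a$ are $o_m(N^{-1/2})$. The polynomial $N^{1/2}a$ is then $O_p(1)$, and so it is $O_m(1)$. Now (2.6) gives (1.3).

(b) By (2.4), $b,c,D$ are $o_m(N^{-1/6})$. So (2.7) reduces to

$$g=a-c'b+o_m(N^{-1/2}),\qquad h=c'b+o_m(N^{-1/2}). \tag{4.3}$$

The polynomial $N^{1/2}(a-c'b)$ is $O_p(1)$, and hence $O_m(1)$. With $t_N\equiv NE|a|^2$, this gives

$$t_N+NE|c'b|^2-2NE\,a'c'b=O(1). \tag{4.4}$$

By (2.2) and (4.1), $t_n\ge(1-\kappa)\,n\sum_kQ_n(f_{z_k},f_e)$ for every $n$. Applying Lemma 4 to each coordinate of $z_t$ and of $x_t$, we obtain

$$N|E\,a'c'b|\le o(1)\max_{n\le N}t_n. \tag{4.5}$$

If $t_N$ were unbounded, (4.4) and (4.5) would contradict each other along the indices at which $t_N$ sets a new maximum. So $t_N$ is bounded, $NE\,a'c'b\to0$, and $NE|c'b|^2$ is bounded. Thus $g$ and $h$ are $O_m(N^{-1/2})$, and (2.6) yields

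$$E\delta(N)=t_N+NE|c'b|^2+o(1),\qquad\Delta^*(N)+E\delta(N)=-2NE|c'b|^2+o(1). \tag{4.6}$$

The function $N|H_N|^2/(2\pi)$ is the Fejér kernel. Almost everywhere convergence of Fejér means and Fatou's lemma give

$$\liminf t_N\ge2\pi(1-\kappa)\int f_{z_1}f_e>0.$$

This proves (b).

*Sharpness.* The processes of Theorem 1 satisfy (4.1) and have $f\in L^r$ for every $r<6/5$. So the exponent in (b) cannot be lowered.

For (a), take independent scalar series $y=e$, $z$ and $x$ of variance one. Let their densities be proportional to $|\lambda|^{-3/4}$, to $|\lambda-\pi|^{-3/4}$, and to the sum of these two functions, respectively. The memory is at most $3/8$, and $f\in L^r$ for every $r<4/3$.

The poles of $f_e$ and $f_z$ are separated, so $a=O_m(N^{-1/2})$. By (2.5), $b$ and $c$ are $O_m(N^{-1/4})$. Hence (1.2) holds, by (4.3) and Lemma 2, and (4.6) applies.

Restricting the integral in (2.2) to frequencies within $1/N$ of a shared pole shows that $Eb^2$ and $Ec^2$ are at least $C^{-1}N^{-1/2}$. Given the series $x$, the variables $b$ and $c$ are independent. Their conditional second moments are nonnegative definite quadratic forms in a centered Gaussian vector, and any two such forms have nonnegative covariance. Therefore

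$$NE(cb)^2\ge N\,Ec^2\,Eb^2\ge C^{-2}.$$

By (4.6), (1.3) fails. ∎

## 5. Concluding remarks

For nondegenerate Gaussian series, independent noise regressors and a log-likelihood-ratio bounded in probability, there are three regimes.

- For memory $d<3/8$, the overfitting principle holds.
- For $3/8\le d<5/12$, it can fail, but only in the direction that favors the smaller model.
- From $d=5/12$ on, the predictive gain can be near any real number while the mean improvement in fit is near any positive number.

In the last regime, therefore, the size of the likelihood ratio sets no bound on what a parsimonious choice can lose.

The results have limits. The dimension $p$ in Theorem 1 depends on the prescribed values and the accuracy, and the proof gives no explicit bound for it. In each such example the gain is bounded in $N$, as in Findley's examples, while the cost of estimating $\beta$ grows with $N$. The unbounded gains of Theorem 2(b) are obtained by giving up (1.2). We have not treated prediction of the same realization.

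Finally, we have not located the threshold for nested comparisons that violate (4.1), such as nested autoregressions of a single series. Among all nondegenerate Gaussian nested comparisons satisfying (1.2), Theorems 1 and 3(a) show that the infimum of the memory parameters permitting $\liminf\Delta^*(N)>0$ lies between $3/8$ and $5/12$.

## References

Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle, *2nd International Symposium on Information Theory* (eds. B. N. Petrov and F. Csáki), 267–281, Akadémiai Kiadó, Budapest.

Arteche, J. and Robinson, P. M. (2000). Semiparametric inference in seasonal and cyclical long memory processes, *J. Time Ser. Anal.*, **21**, 1–25.

Bhansali, R. J. and Papangelou, F. (1991). Convergence of moments of least squares estimators for the coefficients of an autoregressive process of unknown order, *Ann. Statist.*, **19**, 1155–1162.

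Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, *Math. Res. Lett.*, **8**, 233–248.

Chan, N. H., Huang, S.-F. and Ing, C.-K. (2013). Moment bounds and mean squared prediction errors of long-memory time series, *Ann. Statist.*, **41**, 1268–1298.

Chen, L., Min, Y., Belkin, M. and Karbasi, A. (2021). Multiple descent: design your own generalization curve, *Advances in Neural Information Processing Systems*, **34**; arXiv:2008.01036.

Findley, D. F. (1991). Counterexamples to parsimony and BIC, *Ann. Inst. Statist. Math.*, **43**, 505–514.

Findley, D. F. (1993). The overfitting principles supporting AIC, Research Report RR-93/04, Statistical Research Division, U.S. Bureau of the Census.

Findley, D. F. and Wei, C.-Z. (2002). AIC, overfitting principles, and the boundedness of moments of inverse matrices for vector autoregressions and related models, *J. Multivariate Anal.*, **83**, 415–450.

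Hsu, H.-L., Ing, C.-K. and Tong, H. (2019). On model selection from a finite family of possibly misspecified time series models, *Ann. Statist.*, **47**, 1061–1087.

Huang, H.-H., Ing, C.-K. and Yu, S.-H. (2023). Negative moment bounds for sample autocovariance matrices of stationary processes driven by conditional heteroscedastic errors and their applications, arXiv:2301.07476.

Janson, S. (1997). *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge.

Kechagias, S., Pipiras, V. and Zoubouloglou, P. (2024). Cyclical long memory: decoupling, modulation, and modeling, arXiv:2403.07170.

Liao, Y., Ma, X., Neuhierl, A. and Shi, Z. (2023). Benign overfitting in economic forecasting via noise regularization, arXiv:2312.05593.

Schwarz, G. (1978). Estimating the dimension of a model, *Ann. Statist.*, **6**, 461–464.

Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press, Cambridge.
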